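# Weak Private Information Retrieval for Graph-based Storage with Colluding Servers: Capacity Bounds and a Sharp Leakage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph-based storage, the servers are the vertices of a graph and each edge is a file kept by its two endpoints. Weak private information retrieval on such a system (G-WPIR) reveals a limited amount about the desired index in exchange for a smaller download. We study this tradeoff when any $T$ of the $N$ servers may collude and each coalition is allowed $\varepsilon$ bits of maximal leakage. For an arbitrary graph, we compare the optimal worst-case download with the value $\tau$ of a covering linear program. The download is at most $(1+o(1))\tau2^{-\varepsilon}$ when this quantity is much larger than $N\log T$. It is at least a constant times $\tau2^{-3\varepsilon/2}$ when $T$ is large and $2^\varepsilon\le T^{2/3}$. Neither exponent can be improved. For the complete graph, the capacity is $(1+o(1))\,2^{\varepsilon+1}/(NT)$ as $T\to\infty$ with $2^\varepsilon=o(T)$. When $T\to\infty$ with $T\le N^{1-\Omega(1)}$, the complete graph also has a sharp threshold at $\varepsilon=\log T-1$. The download is $\Omega(N)$ at any fixed distance below the threshold and $N^{1-\Omega(1)}$ at any fixed distance above it. The converses hold for all zero-error protocols, linear or not, with any subpacketization.

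## I. Introduction

Private information retrieval (PIR) allows a client to fetch a file without telling the servers which file it wants. The *rate* of a protocol is the file size divided by the amount downloaded, and the *capacity* is the supremum of the achievable rates. Sun and Jafar found the capacity for fully replicated storage, both without and with collusion [2], [3].

Raviv, Tamo and Yaakobi [4] introduced PIR for graph-based storage. Their protocol has rate $1/N$, is perfectly private against coalitions that span no cycle, and is partly private against the others. Later work largely concerns non-colluding servers [5]–[8]. Jia and Jafar [9] allow collusion, in a many-file limit where a positive rate needs more than $T$ replicas of each file.

Weak PIR replaces perfect privacy by a leakage budget. It has been studied for replicated servers [10], for a single server [11], and for colluding replicated servers [12], [13]. Vidya, Anand and Krishnan [1] introduced it for graph-based storage and gave a protocol for non-colluding servers. They listed converses and collusion as open problems. Seshadri and Krishnan [14] then proved a converse under a likelihood-ratio metric, again without collusion.

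In the protocol of [1], the two servers holding the desired file can identify it by comparing their queries. On the complete graph it therefore leaks at least $\log\binom T2$ bits to $T$ servers. In this work we ask how much rate can be gained from leakage when the servers collude. Our contributions are the following.

- Section II gives the model and states three results for arbitrary graphs. Theorem 1 places the optimal download between the orders $\tau2^{-3\varepsilon/2}$ and $\tau2^{-\varepsilon}+N\log T$, for large $T$ and $2^\varepsilon\le T^{2/3}$. Theorem 2 is a converse in terms of the number of files. Theorem 3 shows that, for $T\le N^{1-\Omega(1)}$, leakage slightly above $\log(1+T/2)$ makes the download polynomially smaller than $N$.
- Section III presents two protocols, and Section IV completes the proofs. The main step in the converse of Theorem 1 turns a bound on what a coalition learns into a test that a single server can run.
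- Section V treats special graphs. We obtain the asymptotic capacity of complete graphs for $T\to\infty$ and $2^\varepsilon=o(T)$, and of complete bipartite graphs in a smaller range. We show that the leakage in Theorem 3 is asymptotically optimal for complete graphs as $T\to\infty$. Finally, disjoint unions of complete bipartite graphs attain the exponent $3/2$.

*Notation:* Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $x^+=\max(x,0)$. For a vertex set $S$, we write $E(S)$ for the edges inside $S$ and $d_S(u)$ for the number of them at $u$. We identify an edge with its pair of endpoints. If $Y$ is binomial or hypergeometric with mean at most $a$, then
$$P\big(Y\ge(1+\eta)a+t\big)\le2^{-\eta t}\qquad(0<\eta\le1,\ t\ge0).\tag{1}$$
This follows from Markov's inequality and $\mathbb E(1+\eta)^Y\le\exp(\eta a)\le(1+\eta)^{(1+\eta)a}$. See [20] for the hypergeometric case.

## II. System Model and Main Results

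### A. System Model

*1) Storage Model:* Let $G=(V,E)$ be a simple graph with $N\ge3$ vertices and $K\ge1$ edges. The file $W_e$ is stored by the two endpoints of $e$. The files are independent and uniform over a finite alphabet chosen by the protocol designer. Entropies are normalized so that $H(W_e)=1$.

*2) PIR Protocol:* A client who wants $W_\theta$ draws queries $Q=(Q_v)_{v\in V}$ from a finitely supported law $P(\cdot\mid\theta)$, independently of the files. Server $v$ returns a function $A_v$ of its query and its files. Correctness means that, whenever $P(q\mid\theta)>0$, the answers to $q$ determine $W_\theta$. Put $h_v=h_v(q_v)=H(A_v\mid Q_v=q_v)$. The download is
$$D=\max_{\theta\in E}\ \mathbb E\Big[\sum_{v\in V}h_v(Q_v)\ \Big|\ \theta\Big],$$
and the rate is $1/D$. Unlike [1], we allow arbitrary answers and take the worst case over $\theta$. All our converses except Theorem 1(ii) also hold for the average over a uniform $\theta$.

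### B. Weak Privacy under Collusion

For a random variable $Z$, let
$$\mathcal L(Z)=\sum_z\max_\theta P(Z=z\mid\theta).$$
The maximal leakage [15] from $\theta$ to $Z$ is $\log\mathcal L(Z)$. Fix $2\le T\le N$, and call any set of at most $T$ servers a *coalition*. We use the following definition from [12].

**Definition 1 (Coalition Maximal Leakage).** A protocol has leakage at most $\varepsilon$ if $\mathcal L(Q_S)\le2^\varepsilon$ for every coalition $S$.

Throughout, $\Lambda=2^\varepsilon$, and $D^*$ is the infimum of $D$ over correct protocols with leakage at most $\varepsilon$. The capacity is $1/D^*$.

Three properties follow directly from the definition. Randomized processing of $Z$ does not increase $\mathcal L(Z)$. The value $\mathcal L(Z)$ is at most the number of distinct laws $P(Z\in\cdot\mid\theta)$. If $\Pi$ is independent of $\theta$, then $\mathcal L(\Pi,Z)$ is the average over $\Pi$ of $\mathcal L(Z)$ computed conditionally on $\Pi$.

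### C. Main Results

*1) Preliminaries:* Define
$$\tau=\min\Big\{\sum_v m_v:\ m\ge0,\ \ \sum_{v\in S}m_v\ge|E(S)|\ \text{ for every coalition }S\Big\}.\tag{2}$$
For $T=2$, this is the program in [4, Lemma 8]. The choice $m_v=(T-1)/2$ shows that $\tau\le N(T-1)/2$. Under perfect privacy, $\tau\le D^*\le\tau+2N$ (Remark 1), so $\tau$ is the baseline against which we measure the effect of leakage.

*2) Leakage-Rate Tradeoffs:*

**Theorem 1 (Tradeoff for Arbitrary Graphs).** *For every $G$, $T$ and $\varepsilon\ge0$, the following hold.*

*(i) For every $\eta\in(0,1]$,*
$$D^*\le(1+\eta)\,\tau\,2^{-\varepsilon}+\frac{9N\log T}{\eta}.$$

*(ii) If $2^\varepsilon\le\min\{T^{2/3},T/32\}$, then*
$$D^*\ge2^{-18}\,\tau\,2^{-3\varepsilon/2}.$$

Theorems 4 and 6 show that the exponents $1$ and $3/2$ both occur. We have not optimized the absolute constants.

**Theorem 2 (Converse from the Number of Files).** *For every $G$, $T$ and $\varepsilon\ge0$,*
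$$D^*\ge\frac{KT}{N}\,2^{-\varepsilon}-2(N-1).$$
*Consequently, along any sequence of instances with $\tau\le(1+o(1))KT/N$ and $2^\varepsilon\log T=o(KT/N^2)$, the capacity is $(1+o(1))\,2^\varepsilon N/(KT)$.*

**Theorem 3 (Sublinear Download).** *For every $\delta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. If $G$ has $N\ge N_0$ vertices, $T\le N^{1-\delta}$ and $2^\varepsilon\ge1+(\tfrac12+\delta)T$, then $D^*\le N^{1-c}$. This is achieved with one-bit files.*

In our other protocols, each file is one symbol of a sufficiently large finite field $\mathbb F$.

## III. Weak PIR Schemes for General Graphs

### A. Retrieving a Linear Form

We use the additive sharing of [4, Section IV-A]. Let $x\in\mathbb F^E$ be supported on a subgraph $G'$. For each edge $e=uv$ of $G'$, the client draws $y_{u,e}$ uniformly and sets $y_{v,e}=x_e-y_{u,e}$. Each server $v$ of $G'$ receives its coefficients and returns $\sum_ey_{v,e}W_e$. The answers add up to $\langle x,W\rangle$. We call this *sharing $x$ on $G'$*. It costs one symbol per server of $G'$.

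A coalition $S$ sees at most one share of any edge outside $E(S)$. Hence, given $G'$, its queries can be simulated from the restriction $x|_{E(S)}$. The same holds jointly when several vectors are shared with fresh randomness.

### B. Protocol 1: Sampling and Masking

This protocol hides $\theta$ in a random set of files, as in single-server weak PIR [11]. Within that set it masks the demand by a random codeword, as is usual against collusion [16]. The code is fitted to a solution of (2).

Let $m$ be optimal in (2), and put
$$k_v=\lceil m_v\rceil,\qquad p=\min\Big\{1,\frac{1+1/T}{\Lambda}\Big\},\qquad t=\frac{4\log T}{\eta},\qquad n_v=\lceil(1+\eta)pk_v+t\rceil .$$
Call $X\subseteq E$ *assignable* if its edges can be assigned to endpoints so that each $v$ receives at most $n_v$ of them.

Fix a matrix $B$ with columns indexed by $E$. For each $v$ it has $n_v$ rows, supported on the edges at $v$. We require every assignable set of columns to be linearly independent. To see that such a matrix exists, treat the permitted entries as distinct indeterminates. An assignment matches the columns to distinct rows, so the corresponding minor is a nonzero polynomial. Over a large field, these finitely many polynomials can all be made nonzero at once.

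**Step 1 – Sampling.** The client forms $F\subseteq E$ by including $\theta$, and including every other edge independently with probability $p$. Let $B_F$ be $B$ with the columns outside $F$ set to zero.

**Step 2 – Masks.** Server $v$ is told which of its edges lie in $F$. It returns its $n_v$ entries of $B_FW$.

**Step 3 – Masked demand.** The client draws a uniform row vector $z$ and shares $x=\mathbf 1_\theta+zB_F$ on $G$. Here $\mathbf 1_\theta$ is the unit vector at $\theta$.

The protocol is correct because $W_\theta=\langle x,W\rangle-zB_FW$.

### C. Protocol 2: Local Correction

In this protocol, one endpoint of $\theta$ returns a fixed short list of parities of its files. The client removes the interference from one parity by contacting a few random servers. This division of labour resembles offline/online PIR [19]. The parities come from the lifting construction of Guo, Kopparty and Sudan [17], applied to curves. Lavauzelle and Nardi [18] used codes lifted along curves to resist collusion in a different storage model.

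Let $k=\max\{4,\lceil2/\delta\rceil\}$ and $t=\lceil4/\delta\rceil+1$. Let $r=2^\ell$ be the least power of two with $r^k\ge N$. Give each server $x$ a distinct public label $\alpha_x\in\mathbb F_r^k$.

A *curve* is a polynomial map $f:\mathbb F_r\to\mathbb F_r^k$ of degree at most $t$. Its incidence vector is $c_f(y)=|f^{-1}(y)|\bmod2$. Let $\mathcal C$ be the binary span of these vectors.

**Step 1 – Parities.** The client orders the endpoints of $\theta$ uniformly at random as $(u,v)$. Define $w(\alpha_x)=W_{ux}$ for each neighbour $x$ of $u$, and $w=0$ elsewhere on $\mathbb F_r^k$. Server $u$ is asked for the inner products of $w$ with a fixed basis of $\mathcal C$.

**Step 2 – Helpers.** The client draws a uniform curve $f$ with $f(0)=\alpha_v$. Independently, it draws a uniform set $U$ of $r^2$ servers containing $u$. A server is a *helper* if its label is $f(a)$ for some $a\ne0$. Each helper receives $U$ and returns the files it shares with members of $U$. Server $u$ may also be a helper. No other server is contacted.

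Step 1 determines $\sum_aw(f(a))=\langle c_f,w\rangle$. Step 2 determines every term with $a\ne0$. The remaining term is $W_\theta$, so the protocol is correct.

## IV. Completing the Proofs of Theorems 1, 2 and 3

### A. Rate and Leakage of Protocol 1

Using $\tau\le NT/2$, we get
$$D\le N+\sum_vn_v\le N+(1+\eta)p(\tau+N)+N(t+1)\le(1+\eta)\frac{\tau}{\Lambda}+N(t+5).$$
This is within the bound of Theorem 1(i).

Fix a coalition $S$, and call $F$ *good* if $F\cap E(S)$ is assignable. For good $F$, the vector $(zB_F)|_{E(S)}$ is uniform among the vectors supported on $F\cap E(S)$. Then $x|_{E(S)}$ has the same law for every $\theta\in F$. For any $F$, it has at most $|E(S)|+1$ distinct laws.

Let $\pi$ be the law under which every edge is included independently with probability $p$. Any $X\subseteq E(S)$ has a set of endpoints $S'\subseteq S$, and (2) gives $|X|\le\sum_{v\in S'}k_v$. By Hall's theorem, $E(S)$ can be assigned with at most $k_v$ edges going to each $v$. Restricting this assignment to $F$ and applying (1) gives
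$$\pi(F\text{ is not good})\le T\cdot2^{-\eta t}=T^{-3}.$$

We have $P(F\mid\theta)=\pi(F)\mathbf 1[\theta\in F]/p$. Therefore
$$\mathcal L(Q_S)\le\mathcal L\big(F,x|_{E(S)}\big)\le\frac{1+|E(S)|\,T^{-3}}p\le\frac{1+1/T}{p}.$$
If $p<1$, the right side equals $\Lambda$. If $p=1$, then $F=E$ is good and nothing leaks. This proves Theorem 1(i). ∎

### B. Rate and Leakage of Protocol 2

The following dimension count adapts the argument of [17].

**Lemma 1.** *With $b=\lceil\log(kt)\rceil$, we have $\dim\mathcal C\le r^k(1-2^{-kb})^{\lfloor\ell/b\rfloor}$.*

*Proof.* The rank of the vectors $c_f$ is the same over $\mathbb F_2$ and over $\mathbb F_r$. The monomials $y_1^{d_1}\cdots y_k^{d_k}$ with $0\le d_i<r$ form a basis of the functions on $\mathbb F_r^k$.

Among the $\ell$ binary digit positions, fix $\lfloor\ell/b\rfloor$ disjoint blocks of $b$ consecutive positions. Call a monomial *good* if there is a block on which the digits of all the $d_i$ vanish. The number of monomials that are not good is the claimed bound. So it suffices to show that a good monomial sums to zero along every curve.

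Along a curve, a good monomial equals $\prod_jg_j(a)^{2^j}$, where $\deg g_j\le kt$ and $g_j=1$ for $j$ in the block. In characteristic two, this is a combination of powers $a^n$ with $n=\sum_jn_j2^j$, where $0\le n_j\le kt$ and $n_j=0$ on the block. The sum $\sum_aa^n$ vanishes unless $n$ is a positive multiple of $r-1$.

Multiplication by a power of two shifts the positions cyclically modulo $r-1$. Shift the block to the top. If $n>0$, the result is a positive integer of size at most $kt(2^{\ell-b}-1)<r-1$. Hence $r-1$ does not divide $n$. ∎

Since $N^{1/k}\le r<2N^{1/k}$, the download is at most $\dim\mathcal C+r^3\le N^{1-c}$, for some $c=c(\delta)>0$ and all large $N$.

Fix a coalition $S$. Let $P_v(X)$ be the probability that its set of helpers is $X$ when $f(0)=\alpha_v$. Put $\gamma=Tr/N\le2N^{-\delta/2}$.

The values of $f$ at any $t$ distinct nonzero arguments are independent and uniform. So any $j\le t$ given servers are all helpers with probability at most $(r/N)^j$. For sets with $|X|>t$, we bound the maximum over $v$ by the sum over $v$. For large $N$ this gives
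$$\sigma:=\sum_{X\ne\emptyset}\max_vP_v(X)\le\sum_{j=1}^t\gamma^j+N\gamma^t\le3\gamma .$$

The coalition sees $X$, sees $u$ if $u\in S$, and sees $U$ if $X\ne\emptyset$. Its views contribute to $\mathcal L(Q_S)$ as follows.

- A view showing $u\in S$ has probability $\frac12P_v(X)P(U\mid u)$ under $\theta=uv$, with the last factor omitted if $X=\emptyset$. It is impossible if $u\notin\theta$. These views contribute at most $T(1+\sigma)/2$ in total.
- The empty view contributes at most $1$.
- Any other view has probability at most $\max_vP_v(X)\big/\binom{N-1}{r^2-1}$. Summing over $X$ and $U$ gives at most $\sigma N/r^2\le3T/r$.

Thus $\mathcal L(Q_S)\le1+T\big(\frac12+\frac32\gamma+\frac3r\big)$. This is at most $1+(\frac12+\delta)T$ for large $N$, which proves Theorem 3. ∎

### C. The Converse in Theorem 2

Fix any correct protocol with leakage at most $\varepsilon$. For a view $q_S$, let
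$$\Phi(q_S)=\{e\in E(S):P(q_S\mid e)>0\}$$
be the set of internal files that the coalition cannot rule out. Write $W_{\rm out}$ for the files outside $E(S)$.

**Lemma 2.** *For fixed $q_S$, the files in $\Phi(q_S)$ are determined by $(A_S,W_{\rm out})$. In particular, $|\Phi(q_S)|\le\sum_{v\in S}h_v$.*

*Proof.* Let $e\in\Phi(q_S)$, and extend $q_S$ to a query $q$ with $P(q\mid e)>0$. The answers to $q$ determine $W_e$, and the answers from outside $S$ are functions of $W_{\rm out}$. This proves the first claim. The second follows from $|\Phi|=H(W_\Phi\mid W_{\rm out})\le H(A_S)$. ∎

**Remark 1.** If $\varepsilon=0$, then $\Phi=E(S)$ for every view that occurs. So $m_v=\mathbb Eh_v$ is feasible in (2), and $D^*\ge\tau$. Protocol 1 with $F=E$ and $n_v=k_v$ gives $D^*\le\tau+2N$.

Draw $\theta$ uniformly, and let $S$ be a uniform $T$-set containing $\theta$. Given $S$, the index $\theta$ is uniform on $E(S)$. By Definition 1, every randomized guess $\hat\theta$ based on $(S,Q_S)$ satisfies
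$$P(\hat\theta=\theta\mid S)\le\Lambda/|E(S)|.\tag{3}$$
Guess uniformly from $\Phi=\Phi(Q_S)$. Jensen's inequality then gives $\mathbb E[\,|\Phi|\mid S\,]\ge|E(S)|/\Lambda$. The law of $S$ is the uniform law reweighted by $|E(S)|$, which can only increase the mean of $|E(S)|$. Hence
$$\mathbb E|\Phi|\ge\frac{K}{\Lambda}\cdot\frac{T(T-1)}{N(N-1)}.\tag{4}$$

Put $Y=\frac1{T-1}\sum_{w\in S\setminus\theta}h_w$. Given $\theta$, the set $S$ is independent of $Q$. It contains each server outside $\theta$ with probability $\frac{T-2}{N-2}\le\frac{T-1}{N-1}$. Therefore
$$\mathbb EY\le D/(N-1).\tag{5}$$
By Lemma 2 applied to $S\setminus\theta$, at most $(T-1)Y$ edges of $\Phi$ are disjoint from $\theta$. So $|\Phi|\le(T-1)(2+Y)$. Together with (4) and (5), this proves the inequality in Theorem 2. The capacity statement follows from Theorem 1(i), with $\eta\to0$ slowly enough. ∎

### D. The Converse in Theorem 1

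A random coalition may miss the dense parts of a general graph. Moreover, a protocol may spend its download only in the dense part that contains $\theta$. We therefore combine a coalition concentrated in one part with coalitions spread over many parts.

The next lemma supplies the link. It gives each server a score for each of its files, computed from its own query alone. If $\Phi$ is large compared with $\rho$ times the coalition's download, then most files of $\Phi$ score highly at one of their endpoints.

**Lemma 3 (Single-Server Scores).** *Fix $S$ and $\rho\in(0,\frac12]$. There are numbers $\lambda_u(e)\in[0,1]$, for $e\in E(S)$ and $u\in e$, that depend on the queries only through $q_u$ and satisfy*
$$\sum_{e\in E(S):\,u\in e}\lambda_u(e)\le\frac{h_u}{\rho},\tag{6}$$
$$\sum_{uv\in\Phi(q_S)}\big(1-\lambda_u(uv)-\lambda_v(uv)\big)^+\le4\rho\sum_{w\in S}\min\{h_w,d_S(w)\}.\tag{7}$$

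*Proof.* Fix $q_S$. For $X\subseteq S$, let $f_u(X)$ be the entropy of $A_u$ given all files except those joining $u$ to $X$. Then $f_u(\emptyset)=0$ and $f_u\le h_u$. For an edge $uv\in E(S)$, set
$$\Delta_u(v,X)=f_u(X\cup\{v\})-f_u(X\setminus\{v\}).$$
This is the mutual information between $W_{uv}$ and $A_u$, given all files except those joining $u$ to $X\cup\{v\}$. It lies in $[0,1]$. Since the files are independent, it does not increase as $X$ grows. Telescoping gives $\sum_{v\in X}\Delta_u(v,X)\le f_u(X)$, where the sum is over neighbours of $u$.

Let $R$ contain each vertex of $S$ independently with probability $\rho$, and define
$$\lambda_u(uv)=\mathbb E\,\Delta_u(v,R).$$
The variable $\Delta_u(v,R)$ depends only on $R\setminus\{u,v\}$. Hence
$$\rho\sum_v\lambda_u(uv)=\mathbb E\sum_{v\in R}\Delta_u(v,R)\le h_u,$$
which is (6).

Now fix $R$, and let $\Phi_R=\Phi(q_S)\cap E(S\setminus R)$. For $e=uv\in\Phi_R$, let $Z_e$ consist of $W_{\rm out}$ and all files of $E(S\setminus R)$ other than $W_e$. The chain rule and Lemma 2 give
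$$\sum_{e\in\Phi_R}H(W_e\mid A_{S\setminus R},Z_e)\le H(W_{\Phi_R}\mid A_{S\setminus R},W_{\rm out})\le H(A_R\mid W_{\rm out})\le\sum_{w\in R}\min\{h_w,d_S(w)\}.\tag{8}$$

Given $(Z_e,W_e)$, the answer of a server $w\in S\setminus R$ depends only on the files joining $w$ to $R$. These sets of files are disjoint, so the answers are conditionally independent. It follows that
$$I(W_e;A_{S\setminus R}\mid Z_e)\le\sum_{w\in S\setminus R}I(W_e;A_w\mid Z_e)=\Delta_u(v,R)+\Delta_v(u,R).$$
The term for $e$ on the left of (8) is therefore at least $(1-\Delta_u(v,R)-\Delta_v(u,R))^+$.

Finally, average (8) over $R$. The event $u,v\notin R$ has probability at least $1/4$ and is independent of the two increments. Jensen's inequality now gives (7). ∎

*Proof of Theorem 1(ii).* By duality in (2), there are weights $y_S\ge0$ on coalitions such that
$$\sum_{S\ni v}y_S\le1\ \text{ for every }v,\qquad\sum_Sy_S|E(S)|=\tau .$$
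Draw $S$ with probability $y_S|E(S)|/\tau$. Then draw $\theta$ uniformly from $E(S)$, and a uniform endpoint $u$ of $\theta$. Run the protocol for $\theta$. The pair $(S,u)$ has probability $y_Sd_S(u)/(2\tau)$.

Put $\mu=D/(2\tau)$. If $(S',u')$ is a copy of $(S,u)$ that is independent of the execution, then
$$\mathbb E\,\frac{h_{u'}}{d_{S'}(u')}\le\frac1{2\tau}\sum_v\mathbb Eh_v\sum_{S'\ni v}y_{S'}\le\mu.\tag{9}$$

We will use the following test twice. Fix a coalition, a prior $\pi$ on a finite set of indices, and a file for each index. Let $s(j)\in[0,1]$ be scores computed from the coalition's queries, and put $\bar s=\sum_j\pi(j)s(j)$. Draw $J\sim\pi$ and run the protocol for the file of $J$. Bounding each likelihood by its maximum over all files gives $\mathbb E[s(J)/\bar s]\le\Lambda$, with $0/0=0$. The Cauchy–Schwarz inequality and $s\le\sqrt s$ then give
$$(\mathbb E\,s(J))^2\le\Lambda\,\mathbb E\,\bar s.\tag{10}$$
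The same proof applies when the coalition, prior, files and scoring rule are drawn at random before $J$.

**Step 1: The download inside $S$ is usually small.** Let
$$g=\frac{\sum_{w\in S}\min\{h_w,d_S(w)\}}{2|E(S)|}\in[0,1],\qquad\kappa=256\,\Lambda\Big(\mu+\frac1T\Big).$$
We claim that $P(g>\kappa)\le1/4$. We may assume $\kappa<1$. Put $t=\lceil1/\kappa\rceil$, so that $t\le2/\kappa\le T$, and put $M=\lfloor T/t\rfloor\ge T/(2t)$.

Take $M$ independent copies $(S_j,\theta_j)$ of $(S,\theta)$. Given $S_j$, draw vertices $u_{j1},\dots,u_{jt}$ with probabilities proportional to $d_{S_j}$, independently of each other and of $\theta_j$. All these vertices together form the coalition. Use the uniform prior on $[M]$, the files $\theta_j$, and the scores
$$s(j)=1-\prod_{i=1}^t\Big(1-\min\Big\{1,\frac{h_{u_{ji}}}{d_{S_j}(u_{ji})}\Big\}\Big).$$

Given $S_J$ and $Q$, the mean of $s(J)$ is $1-(1-g)^t$, with $g$ computed in $S_J$. This exceeds $1/2$ when $g>\kappa$. For $j\ne J$, inequality (9) bounds the mean of $s(j)$ by $t\mu$. Hence
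$$\mathbb E\,\bar s\le\frac1M+t\mu\le\frac4\kappa\Big(\frac1T+\mu\Big)=\frac1{64\Lambda}.$$
By (10), $\frac12P(g>\kappa)\le\frac18$. This proves the claim.

**Step 2: The desired file has a high score.** Apply Lemma 3 with $\rho=1/(2+32\kappa\Lambda)$. For $e=ab$, write $\xi(e)=(1-\lambda_a(e)-\lambda_b(e))^+$. By (7),
$$\mathbb E\big[\xi(\theta)\mathbf 1[g\le\kappa]\ \big|\ S\big]\le\frac1{|E(S)|}\sum_{q_S:\,g\le\kappa}\Big(\max_eP(q_S\mid e)\Big)\sum_{e\in\Phi(q_S)}\xi(e)\le8\rho\kappa\Lambda\le\frac14 .$$
Since $\xi\le1$, Step 1 gives $\mathbb E\,\xi(\theta)\le1/2$. As $u$ is a uniform endpoint of $\theta$, we obtain $\mathbb E\,\lambda_u(\theta)\ge1/4$.

**Step 3: A spread coalition uses the scores.** Take $T$ independent copies $(S_j,u_j)$ of $(S,u)$, and let the coalition be $\{u_1,\dots,u_T\}$. The indices are the pairs $(j,e)$ with $e\in E(S_j)$ and $u_j\in e$. The index $(j,e)$ has prior $1/(Td_{S_j}(u_j))$, file $e$, and score $\lambda_{u_j}(e)$ computed in $S_j$. This score needs only the query of $u_j$.

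The selected triple $(S_j,u_j,e)$ has the law of $(S,u,\theta)$, so $\mathbb E\,s(J)\ge1/4$. The selected value of $j$ contributes at most $1/T$ to $\bar s$. By (6) and (9), the other values together contribute at most $\mu/\rho$ on average. Thus (10) gives
$$\frac1{16}\le\frac\Lambda T+\frac{\Lambda\mu}{\rho}=\frac\Lambda T+2\Lambda\mu+2^{13}\Lambda^3\mu\Big(\mu+\frac1T\Big).$$

Put $x=\mu\Lambda^{3/2}$. The hypotheses $\Lambda\le T/32$ and $\Lambda^{3/2}\le T$ yield
$$\frac1{32}\le2x+2^{13}x(x+1).$$
This forces $x\ge2^{-19}$. Hence $D=2\tau\mu\ge2^{-18}\tau\Lambda^{-3/2}$. ∎

## V. Special Graphs

### A. Complete Graphs

**Theorem 4 (Leakage-Rate Tradeoff for $K_N$).** *Let $G=K_N$.*

*(i) Bounds: for $T\ge20$, $\zeta=(18/(T-1))^{1/5}$ and every $\varepsilon\ge0$,*
$$(N-1)\Big(\frac{(1-\zeta)^2\,T}{2^{\varepsilon+1}}-1\Big)\le D^*\le(1+2^{-\varepsilon})\frac{NT}{2^{\varepsilon+1}}+3N .$$

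*(ii) Capacity: if $T\to\infty$ and $2^\varepsilon=o(T)$, then, uniformly in $N\ge T$,*
$$\frac1{D^*}=(1+o(1))\,\frac{2^{\varepsilon+1}}{NT}.$$

*(iii) Threshold: for every $\delta\in(0,\frac12)$ there are $c>0$ and $T_0$ such that, for $T_0\le T\le N^{1-\delta}$,*
$$D^*\ge\delta N\ \text{ if }\ 2^\varepsilon\le(\tfrac12-\delta)T,\qquad\quad D^*\le N^{1-c}\ \text{ if }\ 2^\varepsilon\ge(\tfrac12+\delta)T .$$

*Proof. Part (i), upper bound.* We modify Protocol 1 to sample servers instead of files. Choose $\beta\in(0,1]$ with $2\beta-\beta^2=1/\Lambda$. Then $\beta\le(1+1/\Lambda)/(2\Lambda)$. Let $U$ contain each server independently with probability $\beta$, conditioned on $U\cap\theta\ne\emptyset$. The conditioning event has probability $1/\Lambda$, so $\mathcal L(U)\le\Lambda$.

Each member of $U$ applies a fixed Vandermonde matrix with $T-1$ rows to its files and returns the result. The client shares the vector $x$ obtained by adding a uniform combination of all these rows to $\mathbf 1_\theta$. It decodes as in Protocol 1.

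A server has at most $T-1$ edges in $E(S)$. So $x|_{E(S)}$ is uniform among the vectors supported on the edges of $E(S)$ that meet $U$, for every $\theta$ that meets $U$. Thus $Q_S$ can be simulated from $U$. The download is at most $(T-1)(N\beta+2)+N\le NT\beta+3N$.

*Part (i), lower bound.* We use the experiment of Section IV-C with a better guess. With probability $1-\zeta$, guess uniformly from $\Phi$. With probability $\zeta$, draw two vertices independently, with probabilities proportional to their degrees in $\Phi$, and guess the edge between them if they differ.

Write $n=T-1$, and let $na$ and $nb$ be the degrees in $\Phi$ of the endpoints of $\theta$. Then $a,b\le1$ and $|\Phi|\le n(a+b+Y)$. Given $(\theta,S,Q)$, the success probability multiplied by $n$ is at least
$$\frac{1-\zeta}{a+b+Y}+\frac{\zeta\,n\,ab}{2(a+b+Y)^2}.\tag{11}$$

If $\min(a,b)\le\zeta$ or $Y\ge1/\zeta$, then $a+b+Y\le(1+\zeta)(1+Y)$. In this case the first term is at least $(1-\zeta)^2/(1+Y)$. Otherwise $ab\ge\zeta^2$ and $a+b+Y\le3/\zeta$, so the second term is at least $\zeta^5n/18=1$.

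Hence (11) is always at least $(1-\zeta)^2/(1+Y)$. Now (3), (5) and Jensen's inequality give
$$\frac{2\Lambda}{T}\ge\frac{(1-\zeta)^2}{1+D/(N-1)},$$
which rearranges to the lower bound.

*Part (ii).* The converse follows from (i). Achievability follows from (i) when $\Lambda>\sqrt T$. When $\Lambda\le\sqrt T$, use Theorem 1(i) with $\tau\le NT/2$ and $\eta=T^{-1/4}$.

*Part (iii).* The first claim follows from (i), since $1/(1-2\delta)-1>2\delta$ and $\zeta\to0$ as $T\to\infty$. The second is Theorem 3 with $\delta/2$ in place of $\delta$. ∎

### B. Complete Bipartite Graphs

**Theorem 5 (Leakage-Rate Tradeoff for $K_{N_1,N_2}$).** *Let $N=N_1+N_2$. Along any sequence with $2^\varepsilon\log T=o(TN_1N_2/N^2)$, the capacity of $K_{N_1,N_2}$ is*
$$(1+o(1))\,\frac{2^\varepsilon}{T}\Big(\frac1{N_1}+\frac1{N_2}\Big).$$

*Proof.* Put $m_v=T(N_2/N)^2$ on the side of size $N_1$, and $m_v=T(N_1/N)^2$ on the other side. Suppose a coalition has $a$ and $b$ members on the two sides. By the Cauchy–Schwarz inequality,
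$$\sum_{v\in S}m_v\ge\frac{(b+a)(aN_2^2+bN_1^2)}{N^2}\ge ab .$$
So $m$ is feasible in (2), and $\tau\le TN_1N_2/N=KT/N$. Theorem 2 applies. ∎

**Remark 2.** Theorem 2 also covers the random graph with a fixed edge probability $p_0>0$, when $T/\log N\to\infty$. By (1) and a union bound, with probability tending to one, every $S$ satisfies
$$|E(S)|\le(1+\eta)p_0|S|^2/2+2|S|(\log N)/\eta .$$
Taking $\eta\to0$ slowly gives $\tau\le(1+o(1))KT/N$. For $2^\varepsilon=o(T/\log T)$, the capacity is then $(1+o(1))2^{\varepsilon+1}/(p_0NT)$.

### C. Disjoint Unions of Complete Bipartite Graphs

On a graph with many separate dense parts, the leakage budget can be used twice. A spread coalition learns which part is active, and little else. A concentrated coalition learns more, but only about the files in its own part.

**Theorem 6 (The Exponent $3/2$ Is Attained).** *Let $T=2n\ge2^{12}$ be a power of two, and let $G$ consist of $M\le T$ disjoint copies of $K_{n,n}$. Then $\tau=Mn^2$, and at $2^\varepsilon=2^{11}M$,*
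$$D^*\le2^{19}\,\tau\,2^{-3\varepsilon/2}\log^2T .$$

*Proof.* The copies are disjoint coalitions, so $\tau\ge Mn^2$. The choice $m_v=n/2$ gives equality.

Put $m=\log^2T$. Let $s$ be the power of two with $\sqrt{Mm}\le s<2\sqrt{Mm}$, and let $b=2\log s$. The hypotheses give $s\le n$.

**Protocol 3 (Nested Masks).** The client partitions each side of each copy uniformly at random into classes of size $s$. Two classes on opposite sides of a copy span a *cell* with $s^2=2^b$ files. The files of each cell are labelled by an independent uniform bijection with $\{0,1\}^b$. Denote all these choices by $\Pi$. They are independent of $\theta$.

Let $\omega$ be the label of $\theta$. Fix a Vandermonde matrix $B$ with $m$ rows and with columns indexed by the labels. Only the copy containing $\theta$ is contacted. In every cell of that copy, the client proceeds as follows.

For $0\le i\le b$, let $F_i$ be the set of files whose labels agree with $\omega$ in the first $i$ bits. Let $B_i$ be $B$ with the columns outside $F_i$ set to zero. The client shares, on the cell, every row of each matrix
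$$X_i=B_i+\sum_{j<i}Z_{ij}B_j\qquad(0\le i\le b).$$
Here the $Z_{ij}$ are independent uniform $m\times m$ matrices, drawn afresh for each cell.

*Correctness and rate.* The client recovers $B_0W,\dots,B_bW$ in turn. In the cell of $\theta$ we have $F_b=\{\theta\}$, so it recovers $W_\theta$. The download is at most
$$\frac{n^2}{s^2}\cdot2s\cdot m(b+1)\le\frac{4n^2\log^2T}{\sqrt M}=4\tau M^{-3/2}\log^2T,$$
which is within the stated bound.

*Leakage.* Fix a coalition $S$. For a copy $c$, let $i_c\le b$ be the least $i$ such that, in every cell of $c$, each prefix of length $i$ is carried by at most $m$ files of $E(S)$. This number depends only on $\Pi$ and $S$.

Suppose $\theta$ lies in $c$, and restrict all matrices of a cell to the columns in $E(S)$. At most $m$ of these columns lie in $F_{i_c}$, so those columns of $B$ are independent. For each $i>i_c$, the term $Z_{i,i_c}B_{i_c}$ is therefore uniform among the matrices supported on $F_{i_c}\cap E(S)$, independently for different $i$. It absorbs $B_i$ and all terms with $j>i_c$.

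Given $\Pi$, the law of the coalition's view thus depends only on $c$ and the first $i_c$ bits of $\omega$. Hence
$$\mathcal L(Q_S)\le\sum_c\mathbb E\,2^{i_c}.\tag{12}$$

Let $S$ have $\sigma_cn$ members in copy $c$. Then $\sum_c\sigma_c\le2$, so $\sum_c\sigma_c^2\le4$. Let $k_c$ be the largest number of files of $E(S)$ in a cell of $c$. By (1) with $\eta=1$, every class of $c$ has at most $2\sigma_cs+5\log T$ members of $S$, except with probability $T^{-4}$. Therefore
$$\mathbb E\,k_c\le8\sigma_c^2s^2+51m .$$

Given the partitions, let $i\ge0$ be least with $k_c2^{-i}\le m/4$. Then $i\le b$ and $2^i\le1+8k_c/m$. There are at most $n^2$ pairs of a cell of $c$ and a prefix of length $i$. By (1), we have $i_c\le i$ except with probability $n^22^{-m/2}\le s^{-2}$. Since always $2^{i_c}\le s^2$,
$$\mathbb E\,2^{i_c}\le2+\frac{8\,\mathbb Ek_c}m\le410+\frac{64\,\sigma_c^2s^2}m .$$
As $s^2<4Mm$, the sum in (12) is at most $1434M\le2^{11}M$. ∎

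Whenever $2^{11}M\le\min\{T^{2/3},T/32\}$, Theorems 1(ii) and 6 determine the capacity of these graphs at this leakage within a factor $O(\log^2T)$.

## VI. Conclusion

We have given protocols and converses for G-WPIR with colluding servers under maximal leakage. In the range where both bounds of Theorem 1 are effective, the download decays between the orders $2^{-\varepsilon}$ and $2^{-3\varepsilon/2}$, and both exponents occur. For complete graphs and large coalitions, we found the asymptotic capacity when $2^\varepsilon=o(T)$. For $T\le N^{1-\Omega(1)}$, we also located the leakage at which the download becomes sublinear in $N$.

Several questions remain open. For $K_N$, we obtain only the order of the download when $2^\varepsilon/T$ tends to a constant in $(0,\frac12)$, and we do not know the best exponent $c$ above the threshold. We also do not know which exponent between $1$ and $3/2$ governs an arbitrary given graph. Exact tradeoffs for small $T$, and for mutual information leakage, are not addressed here.
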